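# The complexity of learning a single attention head

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer with $m$ heads maps a sequence $\mathbf X\in\{\pm1\}^{k\times d}$ of $k$ tokens to
$$F(\mathbf X)=\sum_{i=1}^m \mathrm{softmax}(\mathbf X\Theta_i\mathbf X^\top)\mathbf X\mathbf W_i .$$
Chen and Li showed that, for constant $m$ and non-degenerate weights, $F$ can be learned from uniformly random examples in polynomial time. They asked how far non-degeneracy can be relaxed, even for $m=1$, and what happens at greater depth. We prove the following.

- **One head is already hard.** Statistical query (SQ) algorithms need complexity $d^{\Omega(m\log k)}$. If juntas are hard to learn, no polynomial-time algorithm learns a single head to constant error.
- **Quasi-polynomial time suffices.** With no assumption on the $\Theta_i$, the layer can be learned to error $\varepsilon$ in time $\exp(\mathrm{poly}(\log dk,\sum_i\|\mathbf W_i\|_F,1/\varepsilon))$.
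- **Slightly richer models are exponentially hard.** The SQ complexity is $2^{\Omega(d)}$ for one head with query–key normalization, and for two layers with one head each. Both classes are also hard under the learning with rounding assumption.

The lower bounds hold for labels given to any fixed polynomial number of bits. They rest on the observation that a random context contains every short bit pattern, so a head can search over these patterns.

## 1 Introduction

Chen and Li [CL24] began the study of PAC learning softmax attention over a benign input distribution. Under non-degeneracy conditions on the weights, their algorithm runs in time $(dk)^{O(m^3)}$. They complemented it with an SQ lower bound of $d^{\Omega(m)}$, using sequences of two tokens.

These results suggest an analogy in which a head plays the role of a neuron. Feed-forward networks of constant size are learnable over Gaussian inputs in time polynomial in the dimension [CKM21]. One might therefore expect that attention with constantly many heads is easy, and that non-degeneracy is only an artifact of the analysis.

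> *Can every single attention head be learned in polynomial time from uniformly random examples?*

We show that it cannot, and we determine its SQ complexity at constant error up to a polynomial in the exponent.

**Problem specification.** Let $d,k\ge2$, and let $\mathbf X$ be uniform on $\{\pm1\}^{k\times d}$ with rows $x_1,\dots,x_k$. A *head* is a map $A(\mathbf X)=\mathrm{softmax}(\mathbf X\Theta\mathbf X^\top)\mathbf X\mathbf W$, where the softmax is taken row by row. A *layer* $F$ is a sum of heads. The *loss* of a hypothesis $\widehat F$ is
$$\tfrac1k\,\mathbb E\|\widehat F(\mathbf X)-F(\mathbf X)\|_F^2 .$$
Since $F$ commutes with permutations of the tokens, achieving loss $\varepsilon$ is equivalent to predicting the first row with mean squared error $\varepsilon$.

An example consists of $\mathbf X$ and either the *full label* $F(\mathbf X)$ or the *row label* $F(\mathbf X)_1$. Labels have *precision* $p$, meaning that their entries are rounded to the nearest multiple of $2^{-p}$. An SQ algorithm submits $[-1,1]$-valued functions of an example and receives their expectations up to a given tolerance. Learners must succeed with probability $2/3$.

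**Theorem 1.** *There is a constant $c>0$ such that the following hold for large $d$.*

1. *Suppose $(m\log d)^3\le k$ and $m\log_2k\le\sqrt d$. Consider $m$-head layers with $\|\mathbf W_i\|_F\le\sqrt{\log_2k}$ and $\|\Theta_i\|_F\le\mathrm{poly}(m,\log k,p)$. Any SQ algorithm that achieves loss $1/10$ from row labels needs $d^{cm\log k}$ queries or tolerance $d^{-cm\log k}$. The same holds for achieving $\mathbb E\|\widehat F-F\|_F^2\le1/10$ from full labels.*
2. *Assume juntas are hard to learn (Conjecture 4.4). Let $k=d$, and let $p=p(d)\ge\log_2d$ be polynomially bounded. No polynomial-time algorithm learns single heads with $\|\mathbf W\|_F\le1$ and $\|\Theta\|_F\le p^2$ to loss $1/10$, even from full labels.*

To our knowledge, this is the first superpolynomial lower bound for constantly many heads over the uniform distribution. In particular, the non-degeneracy conditions of [CL24] cannot all be removed, even when $m=1$.

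**A quasi-polynomial upper bound.** Theorem 1 cannot be improved to an exponential bound for one head.

**Theorem 2.** *Let $F$ be any layer with $\sum_i\|\mathbf W_i\|_F\le R$, where $R\ge1$, and let $\varepsilon\in(0,1)$. Some polynomial of degree $D=(R\log(dk)/\varepsilon)^{O(1)}$ has loss at most $\varepsilon$. An SQ algorithm finds one in time $(dk)^{O(D)}$ from row labels of precision $p\ge\log_2(d/\varepsilon)$.*

The bound depends on neither the attention matrices nor the number of heads. For one head and $k=d$, Theorems 1 and 2 place the SQ complexity of the row-label problem between $\exp(\Omega(\log^2d))$ and $\exp(\log^{O(1)}d)$.

**Normalization and depth.** Many transformers normalize their queries and keys [HDPC20]. A *normalized head* replaces the score $x\Theta x'^\top$ by
$$\beta\,\frac{\langle x\mathbf Q,\,x'\mathbf K\rangle}{\|x\mathbf Q\|\,\|x'\mathbf K\|}.$$
This small change has a large computational effect, and so does adding a second layer.

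**Theorem 3.** *Let $p$ be polynomially bounded. Consider either of the following classes, with polynomially bounded weights:*

- *single normalized heads with $\mathbf Q,\mathbf K\in\mathbb R^{d\times2}$, $\|\mathbf W\|_F=1$ and $k=O(d^2)$;*
- *maps $\mathbf X\mapsto A_2(\mathbf X+A_1(\mathbf X))$, where $A_1,A_2$ are ordinary heads and $k=\mathrm{poly}(d)$.*

*Any SQ algorithm that achieves loss $1/10$ from row labels needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$. If learning with rounding is hard (Conjecture 6.2), no polynomial-time algorithm achieves loss $1/10$, even from full labels.*

Thus normalization unconditionally raises the SQ complexity of one head from quasi-polynomial to exponential.

**Future directions.** Our results have three limitations.

- The norm of $\Theta$ in our hard instances grows with $p$. We do not exclude algorithms that read a number of label bits comparable to $\|\Theta\|_F$.
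- Theorem 2 is quasi-polynomial only when $R/\varepsilon$ is polylogarithmic. It does not subsume the inverse-polynomial error that [CL24] obtains for non-degenerate layers.
- Our lower bounds use the discreteness of the tokens and say nothing about Gaussian inputs.

### 1.1 Related work

**Learnability of attention.** The closest work is [CL24], whose lower bounds simulate one neuron with a constant number of heads. Attention without the softmax is learnable in polynomial time [Yau+24]. With value queries, one can efficiently recover one softmax head [BSHK26] or several [KK26]. Those algorithms use chosen inputs that random examples do not provide.

**Representational results.** Attention over specially chosen keys can imitate a feed-forward layer [Suk+19], and a head can perform nearest-neighbor search [AYB24]. In our setting the keys cannot be chosen, because they are linear images of random tokens. Rajaraman, Sundaram and Tesfaye [RST26] show that $m$ heads can compute the parity of $m$ tokens and no more. Our parities are of coordinates within one token, so their bound does not apply. Hahn and Rofin [HR24] bound the sensitivity of transformers in terms of their weights. The sensitivity bound behind Theorem 2 is uniform in $\Theta$.

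**Hardness of learning.** Our SQ argument is the standard one for parities [BFJ+94], in a version for queries that see several labeled points [BKW03]. Learning with rounding was introduced in [BPR12] and applied to neural networks in [CGKM22] and [CL24]. The latter needed a variant with secret leakage, which we avoid. Vardi [Var26] derives hardness of juntas from subexponential LWE, but over non-uniform distributions.

## 2 Overview of techniques

**The context as a hidden layer.** Reserve $r\approx\frac12\log_2k$ coordinates of each token. With overwhelming probability, every pattern $c\in\{\pm1\}^r$ appears there in some token. A query that gives pattern $c$ the score $\langle u,c\rangle$ then attends to $c=\mathrm{sign}(u)$. Reading the value $\langle w,c\rangle$ returns $\sum_iw_i\,\mathrm{sign}(u_i)$. One head therefore evaluates a threshold network of width $r$. The output does not depend on the rest of the context, so it reveals only the network's value.

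**The context as a rounding table.** Read the pattern as an integer $b$. If the keys lie on a convex curve indexed by $b$, a query can select the integer nearest to a linear form. The last bit of that integer is available as a value. Normalization supplies a circle, and a first layer can supply a parabola.

**Why an ordinary head cannot round.** We show that a small amount of input noise rarely changes which token wins the attention. A union bound over pairs of tokens would lose a factor $k^2$. Instead, we show that the tokens able to win behave like polylogarithmically many draws from an exponentially tilted product measure. This measure depends on the query, but it is nearly constant on a small random subcube of queries. On that subcube, comparing two contenders is a quadratic threshold function, and such functions are noise stable.

**Roadmap.** Section 3 collects standard tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3 respectively.

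## 3 Technical preliminaries

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant, and $\chi_S(y)=\prod_{i\in S}y_i$. Logarithms are natural unless marked. In the lower bounds only one output column is nonzero, so we treat output rows as scalars.

A *$\delta$-noisy pair* $(x,x')$ consists of a uniform point of the cube and a copy in which each bit is flipped independently with probability $\delta$. We use the *bucket representation* of Peres [Per04]. Assign each coordinate $l$ to a uniformly random bucket $b(l)\in[N]$, and put $x_l=x_l^\circ z_{b(l)}$ for independent uniform signs $x^\circ_l$ and $z_b$. Flipping one uniformly chosen $z_b$ produces a $1/N$-noisy pair.

**Fact 3.1** ([HKM14]). If $f$ is the sign of a polynomial of degree at most two and $(x,x')$ is $\delta$-noisy, then $\Pr[f(x)\ne f(x')]\lesssim\delta^{1/14}$.

**Fact 3.2** ([Erd45]). Suppose at least $n$ of the reals $c_b$ satisfy $|c_b|\ge\rho>0$. For uniform signs $z_b$, the sum $\sum_bc_bz_b$ lies in any given interval of length $\rho$ with probability $O(n^{-1/2})$.

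**Fact 3.3** (Berry–Esseen). Consider a sum of independent centered variables, each bounded by $B$, with total variance $\sigma^2$. Its distribution function is within $B/\sigma$ of that of $\mathcal N(0,\sigma^2)$.

**Fact 3.4** ([LV07, §5]). A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is $\Omega(1/\sigma)$ at all points within $\sigma/9$ of its mean.

**Fact 3.5.** The Hanson–Wright inequality and a union bound give $\mathbb E\max_j\|x_j\mathbf W\|^4\lesssim\|\mathbf W\|_F^4\log^2(2k)$.

**Fact 3.6.** Suppose a nonempty set of keys share the value $v$, and each scores at least $\Delta$ more than every key outside the set. If all values lie in $[-V,V]$, the softmax average is within $2Vke^{-\Delta}$ of $v$. Indeed, the keys outside the set have total weight at most $ke^{-\Delta}$.

## 4 Lower bounds for one layer

### 4.1 Simulating a hidden layer

Write a token as $x=(a,z,c)$, where $a\in\{\pm1\}$ and $c\in\{\pm1\}^r$. The bit $a$ compensates for the absence of biases. Call $\mathbf X$ *complete* if every element of $\{\pm1\}^r$ occurs among $c_1,\dots,c_k$. This fails with probability at most $2^r\exp(-k/2^r)$.

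**Lemma 4.1.** *Let $g(z)=\sum_{i=1}^{mr}w_i\,\mathrm{sign}(\ell_i(z))$, where each $\ell_i$ is affine and $|\ell_i|\ge1$ on the cube. For every $\beta>0$ there is an $m$-head layer $F$ such that, for all complete $\mathbf X$ and all $j$,*
$$|F(\mathbf X)_j-a_j\,g(a_jz_j)|\le2\|w\|_1ke^{-2\beta}.$$

*Proof.* Give each head $r$ of the terms. By additivity it suffices to treat $m=1$.

Since $a^2=1$, the function $u_i(x)=\beta a\,\ell_i(az)$ is linear in $x$. Define the score of query $x$ against key $x'$ to be $\sum_iu_i(x)c'_i$, which is bilinear. Let the value of $x'$ be $\langle w,c'\rangle$.

By completeness, some key has $c'=\mathrm{sign}(u(x))$. Such keys beat all others by at least $2\beta$, and their value is $a\,g(az)$. Apply Fact 3.6. ∎

**Corollary 4.2.** *Let $t$ be an affine function that is integer-valued on the cube, and let $G:\mathbb Z\to\{0,\pm1\}$ vanish outside $\{0,\dots,s\}$. Then $G\circ t$ has the form in Lemma 4.1, with $s+2$ terms and $|w_i|\le1$.*

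*Proof.* Put $w_i=(G(i)-G(i-1))/2$ for $0\le i\le s+1$. These weights sum to zero, so $G(t)=\sum_iw_i\,\mathrm{sign}(2t-2i+1)$. ∎

We always choose $\beta=O(p+\log(k\|w\|_1))$ so that the error in Lemma 4.1 is at most $2^{-p-2}/k$. On complete inputs, the rounded label is then *exactly* $(a_j\,g(a_jz_j))_j$.

### 4.2 Statistical query lower bound

A full label can contain $k$ evaluations of $g$, which may let a single query identify $g$. We will therefore switch off all but a few rows. The next lemma handles both kinds of label.

**Lemma 4.3.** *Suppose $\mathbf X$ is in bijection with independent variables $(\omega,y_1,\dots,y_k)$, where each $y_j$ is uniform on $\{\pm1\}^n$. Suppose $\omega$ determines signs $a_j$ and a set $\mathcal A\subseteq[k]$ with $\mathbb E|\mathcal A|\ge1/2$ and $\mathbb E2^{|\mathcal A|}\le3$. For $S$ in a family of $M$ subsets of $[n]$, define*
$$G_S(\mathbf X)_j=a_j\chi_S(y_j)\,\mathbb 1[j\in\mathcal A].$$
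*Let $F_S$ be within $L^2$ distance $1/10$ of $G_S$, and let its rounded label equal $G_S(\mathbf X)$ except with probability $M^{-1/4}/4$.*

*Then, for uniformly random $S$, an algorithm making $M^{1/4}$ queries of tolerance $\tau=M^{-1/4}$ achieves $\mathbb E\|\widehat F-F_S\|^2\le1/10$ with probability at most $13M^{-1/4}$.*

*Proof.* Define a null distribution by replacing each $\chi_S(y_j)$ with an independent sign $\xi_j$. Fix a query. Let $\Delta_S$ be its expectation under labels $G_S$ minus its null expectation.

Condition on $\omega$ and expand the query in the characters of $(y,\xi)$. After substituting $\xi_j=\chi_S(y_j)$, the only characters with nonzero mean are
$$\prod_{j\in T}\xi_j\chi_S(y_j),\qquad T\subseteq\mathcal A .$$
The term $T=\emptyset$ gives the null expectation. The remaining characters are distinct for distinct pairs $(S,T)$. By Jensen, Cauchy–Schwarz and Parseval,
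$$\sum_S\Delta_S^2\le\mathbb E2^{|\mathcal A|}\le3 .$$
Hence $|\Delta_S|\le\tau/2$ for all but $12/\tau^2$ sets $S$. Passing from $G_S$ to the rounded labels of $F_S$ changes the expectation by at most $\tau/2$.

Fix the algorithm's randomness and answer every query with its null expectation. These answers are valid for all but $12M^{3/4}$ sets, and the resulting hypothesis does not depend on $S$. The functions $G_S$ are orthogonal with squared norm $\mathbb E|\mathcal A|$, so their pairwise distances are at least $1$. Since $\sqrt{1/10}+1/10<1/2$, the hypothesis succeeds for at most one $S$. ∎

*Proof of Part 1 of Theorem 1.* Let $r=\lfloor\frac12\log_2k\rfloor$ and $s=mr-2$, so that $s\ge\frac m4\log_2k$. Split $z=(v,y)$. The gate $v$ has $\lceil\log_2k\rceil$ bits for full labels and no bits for row labels. The remaining part $y$ has $n\ge d/2$ bits.

For $S\subseteq[n]$ of size $s$, set
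$$t(v,y)=\#\{i\in S:y_i=-1\}-(s+1)\,\#\{i:v_i=-1\},\qquad G(t)=(-1)^t\,\mathbb 1[0\le t\le s].$$
Then $G\circ t$ equals $\chi_S(y)$ if $v$ is all ones, and equals zero otherwise. Lemma 4.1 and Corollary 4.2 give an $m$-head layer $F_S$ with the stated norms.

We apply Lemma 4.3 with $a_jy_j$ in the role of $y_j$.

- For full labels, $\mathcal A$ consists of the $j$ for which $a_jv_j$ is all ones. Each $j$ is included independently with a probability in $(\frac1{2k},\frac1k]$. So $\mathbb E|\mathcal A|\ge1/2$ and $\mathbb E2^{|\mathcal A|}\le e$.
- For row labels, keep only the first row and take $\mathcal A=\{1\}$.

Since $s\le\sqrt d/2$, we have $\binom ns\ge d^{s/2}$. Choose a family of $M=\lfloor d^{s/2}\rfloor$ sets. The input is incomplete with probability at most $\sqrt ke^{-\sqrt k}$. This is less than $M^{-1/4}/4$, because $s\log d\le k^{1/3}\log_2k$. All outputs are bounded by $mr\le k$, so $\|F_S-G_S\|_{L^2}=o(1)$. The lemma now gives the claim. ∎

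### 4.3 Cryptographic lower bound

An *$s$-junta* is a function $\{\pm1\}^n\to\{\pm1\}$ that depends on at most $s$ coordinates. The following conjecture goes back to [BFKL93]. The best known algorithm takes time about $n^{0.6s}$ [Val15].

**Conjecture 4.4.** *For every $C$ there is an $s$ such that no $O(n^C)$-time algorithm learns $s$-juntas to error $1/8$ from uniformly random examples.*

*Proof of Part 2 of Theorem 1.* Fix a constant $s$ and an $s$-junta $g$. Let $t(z)$ be the integer whose binary digits are the relevant bits. Corollary 4.2 expresses $g$ with $L=2^s+1$ terms. Replace each term by $L$ copies, each with $1/L$ of its weight. This gives $r=L^2$ terms with $\|w\|_2\le1$.

Take $k=d=n+r+1$. For large $n$, Lemma 4.1 yields one head with $\|\mathbf W\|_F\le1$ and $\|\Theta\|_F=O_s(p)\le p^2$.

Given $k$ junta examples $(y_j,g(y_j))$, draw $a_j$ and $c_j$ uniformly. Form the tokens $(a_j,a_jy_j,c_j)$ with labels $a_jg(y_j)$. The result is within total variation distance $2^re^{-d/2^r}$ of a true example for the head. A polynomial-time learner therefore succeeds on these simulated examples with probability $2/3-o(1)$.

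To predict $g(y)$, encode $y$ in the same way in a random row $j$ of a fresh random input, and output $a_j\,\mathrm{sign}\,\widehat F(\mathbf X)_j$. A wrong sign costs squared error at least $1$, so the prediction error is at most $1/10+o(1)$. The exponent of the running time does not depend on $s$, which contradicts the conjecture. ∎

## 5 Low-degree approximation of attention

Fix a head $A$ and a sufficiently large integer $N$. Put $\Lambda=C_0\log(dkN)$ for a large absolute constant $C_0$. The main claim of this section is the following.

**Proposition 5.1.** *If $(\mathbf X,\mathbf X')$ is an $N^{-2}$-noisy pair, then*
$$\mathbb E\|A(\mathbf X)_1-A(\mathbf X')_1\|^2\le\Lambda^{O(1)}N^{-1/28}\,\|\mathbf W\|_F^2 .$$

Let $G_1,\dots,G_k$ be independent standard Gumbel variables, and let $u(x)=x\Theta$. Define the *winner*
$$J(\mathbf X)=\arg\max_j\,\big(\langle u(x_1),x_j\rangle+G_j\big).$$
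Ties have probability zero. The Gumbel-max identity says that, given $\mathbf X$, the winner follows the softmax distribution. Hence $A(\mathbf X)_1=\mathbb E_G[x_J\mathbf W]$. We keep the same $G_j$ when the input is perturbed. We call $x_1$ the *query* and the other tokens *keys*.

### 5.1 Noise on the keys

This step adapts the arguments for halfspaces in [Per04, Kan14].

**Lemma 5.2.** *Applying $N^{-2}$-noise to the keys changes $J$ with probability $O(\sqrt{\log 2k}/N)$.*

*Proof.* Represent each key with its own $N^2$ buckets and signs $z_{jb}$. Perturb the keys one at a time. Every intermediate input is uniform, so the probability is at most
$$N^{-2}\sum_{j\ge2}\sum_b\Pr[\text{flipping }z_{jb}\text{ changes }J].$$
Condition on everything except the bucket signs. After negating some of them, we may assume that the score of key $j$ is nondecreasing in each $z_{jb}$.

Flipping $z_{jb}$ changes $J$ exactly when it changes $\mathbb 1[J=j]$. By monotonicity, this has probability $2\,\mathbb E[z_{jb}\mathbb 1[J=j]]$. The double sum is therefore at most
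$$2\,\mathbb E\max_j\Big|\sum_bz_{jb}\Big|\lesssim N\sqrt{\log2k}.\qquad∎$$

### 5.2 A product measure that dominates the winner

Let $U$ be the law of a pair $Z=(\xi,G)$ consisting of a uniform token and an independent Gumbel variable. For $u\in\mathbb R^d$ and $\lambda\in[0,1)$, define the tilted measure
$$\frac{d\nu_{u,\lambda}}{dU}=\exp\big(\lambda(\langle u,\xi\rangle+G)-\psi_u(\lambda)\big),\qquad\psi_u(\lambda)=\sum_i\log\cosh(\lambda u_i)+\log\Gamma(1-\lambda).$$
It is a product measure under which $\xi_i$ has mean $\tanh(\lambda u_i)$. Its relative entropy with respect to $U$ is
$$I_u(\lambda)=\int_0^\lambda s\,\psi_u''(s)\,ds=\sum_ih(\lambda u_i)+I_G(\lambda),\qquad h(a)=a\tanh a-\log\cosh a,$$
where $I_G$ is the Gumbel contribution and does not depend on $u$.

Write $\mu(a)=\min(a^2,1)$. Since $h'(a)=a\,\mathrm{sech}^2a$, the functions $h$ and $\mu$ agree up to constant factors. The tilted variance of $G$ is $\sum_{n\ge1}(n-\lambda)^{-2}$, so
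$$I_G(\lambda)\ge\int_0^\lambda\frac{s\,ds}{(1-s)^2}\ge\frac1{2(1-\lambda)}-1.\tag{1}$$
Thus $I_u$ increases continuously from $0$ to $\infty$.

Put $I_0=\max(0,\log k-45\log\Lambda)$. For a query $x$, let $\lambda(x)$ solve $I_{u(x)}(\lambda)=I_0$, and let $\nu_x=\nu_{u(x),\lambda(x)}$. Because $I_0\le\Lambda$,
$$\sum_i\mu(\lambda u_i(x))\lesssim\Lambda\qquad\text{for all }0\le\lambda\le\lambda(x).\tag{2}$$

The next lemma uses the classical change of measure from large deviations, in a form that is uniform in the weights.

**Lemma 5.3.** *For each query $x$ there is a set $\mathrm{Top}(x)$ of pairs $(\xi,G)$ with two properties.*

1. *On $\mathrm{Top}(x)$ we have $k\,dU\le\Lambda^{86}\,d\nu_x$.*
2. *With probability at least $1-e^{-\Lambda}$, either $J=1$ or $(x_J,G_J)\in\mathrm{Top}(x)$.*

*Proof.* If $I_0=0$, then $\nu_x=U$ and $k\le\Lambda^{45}$, so we may take the whole space. Otherwise write $\lambda=\lambda(x)>0$, $a_i=\lambda u_i(x)$ and $\ell=\log(d\nu_x/dU)$. We first show that
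$$\nu_x\big(|\ell-I_0|\le41\log\Lambda\big)\ge\Lambda^{-2}.\tag{3}$$
Under $\nu_x$,
$$\ell-I_0=\sum_ia_i(\xi_i-\tanh a_i)+\lambda(G-\mathbb EG).$$
Split the right side into three independent parts.

*Coordinates with $|a_i|>\log\Lambda$.* By (2) there are $O(\Lambda)$ of them. Each has $\xi_i\ne\mathrm{sign}(a_i)$ with probability at most $\Lambda^{-2}$, so all signs agree with probability at least $1/2$. In that event their contribution is nonnegative and at most $\sum2|a_i|e^{-2|a_i|}\le1$.

*The other coordinates.* These terms are centered and bounded by $B=2\log\Lambda$. Their total variance is $\sigma^2=\sum a_i^2\,\mathrm{sech}^2a_i\lesssim\Lambda$. If $\sigma\le10B$, Chebyshev's inequality puts their sum in $[-20B,20B]$ with probability at least $3/4$. If $\sigma>10B$, Fact 3.3 puts it in $[-10B,10B]$ with probability at least $4B/\sigma-2B/\sigma\gtrsim\Lambda^{-1/2}$.

*The Gumbel term.* The tilted density of $G$ is proportional to $\exp(-(1-\lambda)g-e^{-g})$, which is log-concave. Its variance lies between $1$ and $(1-\lambda)^{-2}+2$, and the latter is $O(\Lambda^2)$ by (1). By Fact 3.4, $|G-\mathbb EG|\le1$ with probability $\Omega(1/\Lambda)$.

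All three events hold together with probability $\Omega(\Lambda^{-3/2})$, which proves (3).

Now let $\mathrm{Top}(x)=\{\ell\ge I_0-41\log\Lambda\}$. On this set $ke^{-\ell}\le\Lambda^{86}$, which is the first property. By (3),
$$U(\mathrm{Top}(x))\ge e^{-I_0}\Lambda^{-43}=\Lambda^2/k .$$
So some key lies in $\mathrm{Top}(x)$, except with probability $e^{-\Lambda^2/2}\le e^{-\Lambda}$. Since $\mathrm{Top}(x)$ is an upper level set of $\langle u(x),\xi\rangle+G$, the best key then lies in it too. ∎

### 5.3 Stability of the tilted measure

**Lemma 5.4.** *If $(x,x')$ is a $1/N$-noisy pair, then $\mathbb E\,d_{\rm TV}(\nu_x,\nu_{x'})\lesssim\Lambda N^{-1/10}$.*

*Proof.* Let $H^2(a,a')$ be the squared Hellinger distance between random signs with means $\tanh a$ and $\tanh a'$. Put
$$D(a,a')=H^2(a,a')+|h(a)-h(a')|,\qquad\gamma=N^{-1/5}\le1/4 .$$
We use two scalar bounds:

- (i) $D(a,a')\lesssim\mu(a)+\mu(a')$ for all $a,a'$.
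- (ii) $D(a,a')\lesssim\gamma\mu(a)$ whenever $|a-a'|\le2\gamma|a|$.

For (i), compare both arguments with $0$. For (ii), use the formula for $h'$ and bound $H^2$ by relative entropy. Both terms are then $O(\gamma a^2\,\mathrm{sech}^2(a/2))$.

*Classifying the coordinates.* Use the bucket representation, and condition on the buckets and on $x^\circ$. Then $u_i(x)=\sum_bc_{ib}z_b$ for fixed reals $c_{ib}$. Let $b^*$ be the flipped bucket. Define $\rho_i$ so that $\gamma\rho_i$ is the $\lceil N^{4/5}\rceil$-th largest of $|c_{i1}|,\dots,|c_{iN}|$.

Call coordinate $i$ *hit* if $|c_{ib^*}|>\gamma\rho_i$, and *small* if $|u_i(x)|<\rho_i$. Each coordinate is hit with probability at most $\gamma$. By Fact 3.2, it is small with probability $O(\gamma^{-1}N^{-2/5})=O(\gamma)$. If $\rho_i=0$, it is never small.

Order the coordinates by decreasing $\rho_i$. Let $\zeta$ be the largest fraction of small coordinates in any prefix. Every prefix is contained in one of $O(\log d)$ fixed prefixes of at most twice its length. Hence $\mathbb E\zeta\lesssim\gamma\Lambda$.

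*Comparing at a common tilt.* Let $\lambda=\min(\lambda(x),\lambda(x'))$ and
$$\mathcal D=\sum_iD\big(\lambda u_i(x),\lambda u_i(x')\big).$$
We bound three contributions to $\mathcal D$.

1. *Neither hit nor small.* Here $|u_i(x)-u_i(x')|\le2\gamma|u_i(x)|$. By (ii) and (2), these coordinates contribute $O(\gamma\Lambda)$.

2. *Hit.* By (i), the contribution is at most a constant times
$$\sum_{i\text{ hit}}\mu\big(\lambda(x)u_i(x)\big)+\sum_{i\text{ hit}}\mu\big(\lambda(x')u_i(x')\big).$$
The bucket $b^*$ is independent of $x$, and it is also independent of $x'$. By (2), each sum has expectation $O(\gamma\Lambda)$.

3. *Small but not hit.* Both $|u_i(x)|$ and $|u_i(x')|$ are at most $2\rho_i$. By (i), the contribution is $O(\Sigma)$, where $\Sigma=\sum_{i\text{ small}}\mu(\lambda\rho_i)$. Whatever the value of $\lambda$, the sequence $\mu(\lambda\rho_i)$ is nonincreasing. Summation by parts and (2) give
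$$\Sigma\le\zeta\sum_i\mu(\lambda\rho_i)\le\zeta\Big(\Sigma+\sum_{i\text{ not small}}\mu(\lambda u_i(x))\Big)\le\zeta\big(\Sigma+O(\Lambda)\big).$$
If $\zeta\le1/2$, the contribution is therefore $O(\zeta\Lambda)$. If $\zeta>1/2$, the same bound holds, because (i) and (2) always give $\mathcal D\lesssim\Lambda$.

Altogether, $\mathbb E\mathcal D\lesssim\gamma\Lambda^2$.

*Changing the tilt.* Write $u=u(x)$ and $u'=u(x')$. Suppose $\lambda=\lambda(x)\le\lambda'=\lambda(x')$; the other case is symmetric. Squared Hellinger distance is subadditive over products, so
$$d_{\rm TV}(\nu_{u,\lambda},\nu_{u',\lambda})\lesssim\sqrt{\mathcal D}.$$
Since $I_{u'}(\lambda')=I_0=I_u(\lambda)$, we also have
$$\mathrm{KL}(\nu_{u',\lambda'}\,\|\,\nu_{u',\lambda})=\int_\lambda^{\lambda'}(s-\lambda)\psi_{u'}''(s)\,ds\le I_{u'}(\lambda')-I_{u'}(\lambda)=I_u(\lambda)-I_{u'}(\lambda)\le\mathcal D .$$
Pinsker's inequality now gives $d_{\rm TV}(\nu_x,\nu_{x'})\lesssim\sqrt{\mathcal D}$. Take expectations and apply Jensen's inequality. ∎

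### 5.4 Noise on the query

**Lemma 5.5.** *Applying $N^{-2}$-noise to the query changes $J$ with probability at most $\Lambda^{O(1)}N^{-1/14}$.*

*Proof.* Generate the noise in two stages. First put each coordinate in a set $T$ with probability $2/N$. Then obtain $x'$ from the query $x$ by flipping each coordinate of $T$ with probability $1/(2N)$.

Let $x^0$ agree with $x$ outside $T$ and be independently uniform on $T$. Both $(x^0,x)$ and $(x^0,x')$ are $1/N$-noisy pairs.

Suppose the winners $j$ under $x$ and $l$ under $x'$ are different. Then the order of tokens $j$ and $l$ reverses. Outside an event of probability $2e^{-\Lambda}$, Lemma 5.3 says that each winner is token $1$ or lies in its respective Top set.

Given $x$ and $x'$, distinct keys are independent draws from $U$. Sum over $(j,l)$ and use the first property in Lemma 5.3. The probability that the winner changes is at most
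$$2e^{-\Lambda}+\Lambda^{172}P_1+\Lambda^{86}(P_2+P_3).$$
Here each $P_i$ is the probability that two competitors change order between $x$ and $x'$:

- for $P_1$, they are independent draws $Z\sim\nu_x$ and $Z'\sim\nu_{x'}$;
- for $P_2$, they are token $1$ and $Z\sim\nu_x$;
- for $P_3$, they are token $1$ and $Z'\sim\nu_{x'}$.

By Lemma 5.4, drawing $Z$ and $Z'$ from $\nu_{x^0}$ instead changes each $P_i$ by $O(\Lambda N^{-1/10})$.

After this replacement, condition on $T$, $x^0$, $Z$, $Z'$ and $G_1$. The restrictions of $x$ and $x'$ to $T$ still form a $1/(2N)$-noisy pair. The order of the two competitors is the sign of a polynomial of degree at most two in the query. The only quadratic term comes from the self-score $x\Theta x^\top$. By Fact 3.1, the order reverses with probability $O(N^{-1/14})$. Finally, $e^{-\Lambda}\le1/N$. ∎

### 5.5 Putting the pieces together

*Proof of Proposition 5.1.* Let $J$ and $J'$ be the winners on $\mathbf X$ and $\mathbf X'$. By Lemmas 5.2 and 5.5, they differ with probability $\eta\le\Lambda^{O(1)}N^{-1/14}$. By Jensen's inequality, the quantity to be bounded is at most
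$$2\,\mathbb E\|(x_J-x'_J)\mathbf W\|^2+2\,\mathbb E\|(x'_J-x'_{J'})\mathbf W\|^2.$$
The noise is independent of $(\mathbf X,J)$, so the first expectation is at most $4N^{-2}(\|\mathbf W\|_F^2+\mathbb E\|x_J\mathbf W\|^2)$. By Cauchy–Schwarz, the second is at most $4\sqrt\eta\,(\mathbb E\max_j\|x'_j\mathbf W\|^4)^{1/2}$. Fact 3.5 completes the proof. ∎

*Proof of Theorem 2.* We pass from noise sensitivity to learning as in [KOS04]. For any vector-valued $f$ and any $\delta$-noisy pair,
$$\mathbb E\|f(\mathbf X)-f(\mathbf X')\|^2=2\sum_S\big(1-(1-2\delta)^{|S|}\big)\|\hat f(S)\|^2\ge\sum_{|S|>1/\delta}\|\hat f(S)\|^2 .$$
By Proposition 5.1 and the triangle inequality over heads, the part of $F(\mathbf X)_1$ of degree above $N^2$ has $L^2$ norm at most $R\Lambda^{O(1)}N^{-1/56}$. Its square is at most $\varepsilon/4$ for some $D=N^2=(R\log(dk)/\varepsilon)^{O(1)}$.

Now run the low-degree algorithm [LMN93], which estimates all Fourier coefficients of the label up to degree $D$. Each label entry is $O(R\sqrt d)$. So $(dk)^{O(D)}$ samples, or that many queries of tolerance $(dk)^{-O(D)}$, give total squared estimation error at most $\varepsilon/4$.

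Rounding changes the label by at most $d\,4^{-p}/4\le\varepsilon/8$ in squared norm. The final loss is at most $\varepsilon/4+2(\varepsilon/4+\varepsilon/8)=\varepsilon$. ∎

## 6 Lower bounds for normalization and depth

### 6.1 A rounding gadget

Let $q\ge4$ be a power of two. For $w\in\{0,\dots,q-1\}^n$ and $y\in\{0,1\}^n$, define
$$f_w(y)=(-1)^{\lfloor2\langle w,y\rangle/q+1/2\rfloor}.$$
Choose $P=2^r$ with $2n<P\le4n$, and put $d=n+r+2$. Write a token as $(a,z,c,e)$, where $a,e\in\{\pm1\}$, $z\in\{\pm1\}^n$ and $c=(c_0,\dots,c_{r-1})$. To each token associate
$$y=\frac{\mathbf 1-az}2,\qquad b=\sum_{i<r}2^i\,\frac{1-ac_i}2,\qquad t=\frac{2\langle w,y\rangle+1}q .$$

**Proposition 6.1.** *Each model in Theorem 3 can be given weights of size $\mathrm{poly}(d,q,p)$ so that the following holds. Its outputs lie in $[-1,1]$, and with probability at least $1-2^{-d}$, every row $j$ is within $2^{-p-2}/k$ of $a_jf_w(y_j)$. It suffices to take $k=O(d^2)$ for the normalized head and $k=\mathrm{poly}(d,q)$ for two layers.*

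*Proof.* The quantities $a$, $ab$ and $at$ are linear in the token, and $c_0=a(-1)^b$.

We have $0<t<2n$. The numerator of $t$ is odd while $q/2$ is even. So $t$ is within $\frac12-\frac1q$ of an integer $b^*\in[0,P-1]$, and at least $\frac12+\frac1q$ from every other integer. Moreover, $f_w(y)=(-1)^{b^*}$.

If $k\ge Cd^2$, every pair $(a',b')$ occurs among the tokens, except with probability $2Pe^{-k/(2P)}\le2^{-d-1}$. Let the final head read the value $c'_0$. Call a key *correct* if $(a',b')=(a,b^*)$. Correct keys have value $af_w(y)$.

By Fact 3.6, it suffices to make the correct keys win by a margin of $1/\mathrm{poly}(d,q)$. We can then scale the scores by $\beta=\mathrm{poly}(d,q,p)$.

*The normalized head.* Let $H=Pq$. Use the query vector $a(H,t)$ and the key vector $a'(H,b')$. Their normalized inner product is $aa'\cos\theta$, where
$$\theta=|\arctan(t/H)-\arctan(b'/H)|\le\pi/4 .$$
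Keys with $a'\ne a$ have negative scores. On $[0,P]$, the derivative of $\arctan(\cdot/H)$ lies between $(1-q^{-2})/H$ and $1/H$. Hence $\theta\le(\frac12-\frac1q)/H$ when $b'=b^*$, and $\theta\ge1/(2H)$ otherwise. The margin is therefore at least
$$\cos\frac{1/2-1/q}H-\cos\frac1{2H}\ge\frac1{\pi^2qH^2}.$$

*Two layers.* The first layer will compute $b^2/2$ approximately. Let $\delta=\kappa/(qP^3)$ and $M=q/(\kappa\delta^2)$, for a small absolute constant $\kappa$. Give $A_1$ the score $(a+\delta ab)e'$, and let it write the value $Me'$ to the last coordinate.

Let $\bar e$ be the average of $e_1,\dots,e_k$. After the residual connection, the last coordinate of each token equals
$$\tilde e=e+M\tanh\big(a(1+\delta b)+\mathrm{artanh}\,\bar e\big),$$
and the other coordinates are unchanged.

If $k\ge CdM^2$, Hoeffding's inequality gives $|\bar e|\le1/M$ except with probability $2^{-d-1}$. In that case every token satisfies
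$$|\tilde e/M-a\tanh(1+\delta b)|\le3/M .$$
Let $T_i$ be the $i$-th derivative of $\tanh$ at $1$, and note that $T_2\ne0$. The quantity
$$\phi=\frac{\tilde e/M-T_0\,a-T_1\delta\,ab}{T_2\,\delta^2}$$
is linear in the updated token. By Taylor's theorem,
$$|\phi-ab^2/2|\le O\Big(\delta P^3+\frac1{M\delta^2}\Big)\le\frac1{4q}.$$

Give $A_2$ the bilinear score $P^2aa'+(at)(a'b')-a\phi'$. Up to an error of $1/(4q)$, it equals
$$aa'\Big(P^2+\frac{t^2}2-\frac{(t-b')^2}2\Big).$$
The bracket is at least $P^2/2$, so keys with $a'\ne a$ lose by more than $1$. Among the remaining keys, the bracket for $b'=b^*$ exceeds the bracket for any other $b'$ by at least $1/q$. The margin is therefore at least $1/(2q)$. ∎

### 6.2 Concluding the argument

**Conjecture 6.2** (Learning with rounding [BPR12]). *For some polynomially bounded power of two $q=q(n_0)\ge4$, the following holds for a uniform secret $s\in\mathbb Z_q^{n_0}$. No polynomial-time algorithm distinguishes samples $\big(v,\lfloor2\langle s,v\rangle/q+1/2\rfloor\bmod2\big)$, with $v$ uniform in $\mathbb Z_q^{n_0}$, from samples with independent uniform labels.*

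*Proof of Theorem 3.* For the SQ bound, take $q=4$ and $w=2\cdot\mathbf 1_S$. Then $f_w(y)=\chi_S(az)$. By Proposition 6.1, Lemma 4.3 applies with $\mathcal A=\{1\}$ and the family of all $2^n$ subsets $S$. Since $n=d-O(\log d)$, the bound is $2^{\Omega(d)}$.

For the cryptographic bound, let $y$ list the $n=n_0\log_2q$ binary digits of $v$. Give the $i$-th digit of $v_j$ the weight $2^is_j\bmod q$. Then $y$ is uniform and $\langle w,y\rangle\equiv\langle s,v\rangle\pmod q$. So $f_w(y)$ is the label of $v$ in $\pm1$ notation.

As in Section 4.3, pack $k$ samples into one input, choosing the bits $a_j,c_j,e_j$ at random and multiplying the $j$-th label by $a_j$. By Proposition 6.1, the result is within total variation distance $2^{-d}$ of a true example.

A successful learner then predicts a fresh label with error at most $1/10+o(1)$. With random labels, every predictor has error $1/2$. Estimating the error on fresh samples distinguishes the two cases. ∎

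**Remark 6.3.** For the normalized head, $k=O(d^2)$ regardless of $q$, so the modulus may be quasi-polynomial. For $q\ge Bn_0^{\omega(1)}$, learning with rounding is at least as hard as decisional LWE with $B$-bounded noise [BPR12]. Under that LWE assumption, no algorithm learns a normalized head in time polynomial in $d$ and the bit length of its weights.
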